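# Estimating the Minimum Is as Hard as Finding It in Constrained Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the minimum value of an $\alpha$-strongly convex, $\beta$-Hölder function over a convex subset of $\mathbb R^d$ from $T$ sequential noisy evaluations. The usual estimator first optimizes the function and then measures it. The target is a single number, and the available lower bound does not depend on $d$, so one may expect that the cost of optimization can be avoided. We prove that it cannot. Unless $\alpha$ is very small, the minimax risk for the least favorable constraint set is of the order $T^{-1/2}+\alpha^{-1}(d^2/T)^{(\beta-1)/\beta}$. The lower bound holds on a polytope with polynomially many facets and, up to a factor $\log^2 d$, on the unit cube. Even checking that a given feasible point is the minimizer can require as many queries as finding it. The same construction settles the worst-case complexity of optimal value estimation in linear bandits. For convex and for 2-smooth functions, we also give a reduction that turns any estimator of the minimum into an optimization method with the same order of queries.

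## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be an unknown strongly convex function that can be evaluated, with noise, at $T$ sequentially chosen points. Given a closed convex set $\Theta$, we want to estimate
$$f^*=\min_{x\in\Theta}f(x).$$
This number tells us how much can be gained by optimizing, and whether an optimization method may stop.

Its sequential estimation was studied in fixed dimension by Mokkadem and Pelletier [14] and by Belitser, Ghosal and van Zanten [5]. Akhavan, Pontil and Tsybakov [3, Section 4] obtained a bound that is explicit in the dimension. They run a zero-order projected gradient method and average additional evaluations of $f$ at its iterates. For $\alpha$-strongly convex functions of Hölder smoothness $\beta\ge2$, the leading terms of their bound are
$$T^{-1/2}+\frac{d^2}{\alpha}T^{-\frac{\beta-1}{\beta}}.$$
The first term is the risk of an oracle that knows the minimizer. The second is the optimization error, which was later reduced to $\alpha^{-1}(d^2/T)^{(\beta-1)/\beta}$ in [1]. Algorithm 1 is a version of this plug-in method.

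> **Algorithm 1** Optimize, then measure
>
> **Requires** Kernel $K$, $h=(d^2/T)^{1/(2\beta)}$, $J=\lfloor T/4\rfloor$
>
> **Initialization** $x^{(1)}=0$. If $T<4d^2$, set $\hat x=0$ and go to the last line
>
> **For** $k=1,\dots,J$
> 1. Draw $r$ uniformly on $[-1,1]$ and $\zeta$ uniformly on the unit sphere
> 2. Get noisy values $y,y'$ of $f$ at $x^{(k)}\pm hr\zeta$ and set $\hat g_k=\frac d{2h}(y-y')K(r)\zeta$
> 3. Set $x^{(k+1)}=\mathrm{Proj}_\Theta\big(x^{(k)}-\frac4{\alpha(k+1)}\hat g_k\big)$
>
> **Set** $\hat x=\frac2{J(J+1)}\sum_{k=1}^Jk\,x^{(k)}$
>
> **Return** the average $\hat M$ of the remaining queries, all made at $\hat x$

The optimization rate of [1] is now known to be sharp [11, 21]. This does not give a lower bound for estimating $f^*$, since a minimizer consists of $d$ numbers and $f^*$ of only one. Indeed, in linear bandits on the Euclidean ball, the optimal value can be estimated with $d$ times fewer samples than are needed to find a good action [12]. For our problem, the only published lower bound that we know of is the oracle bound $T^{-1/2}$. This leaves two questions.

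- (a) What is the minimax risk of estimating $f^*$ as a function of $d,T,\alpha,\beta$, and when is the oracle rate attainable?
- (b) Is it cheaper to estimate the minimum, or to verify a proposed minimizer, than to optimize?

**Contributions.** **i)** We prove a lower bound of the order $T^{-1/2}+\alpha^{-1}(d^2/T)^{(\beta-1)/\beta}$ for all sequential strategies and all $\beta\ge2$, when $T\ge d^2$ and $\alpha$ is not very small. It holds on a polytope that depends only on $d$ and has polynomially many facets, and it matches the risk of Algorithm 1. **ii)** We obtain the same bound on the cube $[0,1]^d$, up to a factor $\log^2d$. **iii)** We find the exact order of the budget from which the oracle rate is attainable. For fixed $\alpha$ and $\beta>2$, it is $d^{4(\beta-1)/(\beta-2)}$. **iv)** We show that testing whether a given point is the exact minimizer can be as hard as optimization. **v)** We construct a linear bandit whose optimal value requires $\Omega(d^2/\varepsilon^2)$ samples to estimate, answering a question left open in [13]. **vi)** For convex Lipschitz functions, and for 2-smooth functions without constraints, we reduce optimization to estimation of $f^*$ with only a constant loss.

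**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form, and $\|\cdot\|_q$ for the $\ell_q$ norm. The Euclidean projection onto a closed convex set $S$ is $\mathrm{Proj}_S$, and the orthogonal projector onto a subspace $V$ is $P_V$. For a vector $v$, both $v_+$ and $|v|$ are taken coordinatewise, and $D_v$ is the diagonal matrix with diagonal $v$. The all-ones vector is $\mathbf 1$, and $\varphi_\tau$ is the density of $\mathcal N(0,\tau I)$. The positive constants $c,C$ may change from line to line. They depend at most on $\beta$, on the parameters $L,\bar L,G,\sigma$ introduced below, and on the kernel. They never depend on $d,T,\alpha$.

**Organization.** Section 2 gives the model and the key proposition. Sections 3 and 4 contain the upper and lower bounds. Section 5 presents the reduction for low smoothness, and Section 6 discusses related work. Complete proofs are in the appendices.

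## 2 Preliminaries

Let $\beta\ge2$ and let $\ell$ be the largest integer smaller than $\beta$. Fix $L,\bar L,G>0$, with $L=\bar L$ if $\beta=2$, and let $0<\alpha\le\bar L/3$. The class $\mathcal F_{\alpha,\beta}$ consists of the $\ell$ times differentiable, $\alpha$-strongly convex functions on $\mathbb R^d$ such that, for all $x,x'$,
$$\|D^\ell f(x)-D^\ell f(x')\|\le L\|x-x'\|^{\beta-\ell},\qquad\|\nabla f(x)-\nabla f(x')\|\le\bar L\|x-x'\|,\qquad\|\nabla f(0)\|\le G.$$
The first condition implies the Taylor remainder condition used in [3].

A strategy chooses $x_t\in\mathbb R^d$ as a measurable function of the past and of an independent random seed. It observes $y_t=f(x_t)+\xi_t$ for $t=1,\dots,T$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The *transcript* consists of the seed and the observations. We consider closed convex sets with $0\in\Theta\subseteq[-1,1]^d$ and define
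$$R_T(\Theta)=\inf\ \sup_{f\in\mathcal F_{\alpha,\beta}}\mathbb E\Big|\hat M-\min_{x\in\Theta}f(x)\Big|,$$
where the infimum is over all strategies and all estimators $\hat M$.

Our lower bounds come from a linear model. A *linear strategy with energy $\mathcal E$* sequentially chooses vectors $a_t\in\mathbb R^d$ with $\sum_t\|a_t\|^2\le\mathcal E$ and observes $\langle a_t,\theta\rangle$ plus independent standard Gaussian noise.

A *conic pair* $(\mathcal C,A)$ consists of a closed convex cone $\mathcal C\subseteq\mathbb R^d$ with non-empty interior and a symmetric matrix with $\frac58I\preceq A\preceq\frac{11}8I$. We set
$$\mathcal X=\{x\in\mathcal C:\langle x,Ax\rangle\le1\},\qquad H(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle .$$
Minimizing along rays gives
$$\min_{x\in\mathcal C}\Big\{\tfrac12\langle x,Ax\rangle-\langle\theta,x\rangle\Big\}=-\tfrac12H(\theta)^2,\tag{1}$$
and the minimizer has norm at most $\frac85\|\theta\|$.

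In the next definition, $c_0>0$ is an absolute constant fixed in Appendix B.

**Definition 2.1.** Let $\kappa\ge0$ and $\delta>0$. A conic pair is *$(\kappa,\delta)$-hard* if there are probability measures $\pi_0,\pi_1$ on $\mathbb R^d$ with the following properties.

- (i) We have $\pi_0(S_0)\ge0.9$ and $\pi_1(S_1)\ge0.9$, where
$$S_0=\{\|\theta\|\le1,\ H(\theta)^2\le\kappa^2\},\qquad S_1=\{\|\theta\|\le1,\ H(\theta)^2\ge\kappa^2+\delta\}.$$
- (ii) For every linear strategy with energy $c_0d^2$, the laws of the transcript under $\theta\sim\pi_0$ and $\theta\sim\pi_1$ are within $0.1$ in total variation.

An energy of order $d^2$ is enough to estimate the whole vector $\theta$ with any fixed accuracy. Hardness with constant $\delta$ thus means that the number $H(\theta)$ costs as much as $\theta$ itself.

**Proposition 2.2.** *There are absolute constants $d_0,C_0,\delta_0>0$ such that, for every $d\ge d_0$, the following conic pairs exist in $\mathbb R^d$:*

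- *(a) a $(\kappa,\delta_0)$-hard pair, for some $\kappa$, whose cone is polyhedral with at most $d^{C_0}$ facets;*
- *(b) a $(\kappa,\delta_0/\log^2d)$-hard pair, for some $\kappa$, with $\mathcal C=\mathbb R_+^d$;*
- *(c) a $(0,\delta_0)$-hard pair with $A=I$.*

**Proof sketch.** For a fixed design, one would use two product priors that are hard to tell apart in Gaussian noise. A sequential strategy defeats such priors by spending its energy on a few coordinates, which it then sees almost exactly.

We therefore plant the product prior in a subspace that the strategy cannot locate. The parameter is built from $b=D_\omega(\Lambda\mathbf 1+g)$, where $\omega$ is a vector of random signs. The two priors differ only in the law of $z=Wg$, where the rows of $W$ span a Kashin subspace. To measure any linear functional of $z$ accurately, a strategy needs order $d$ nats of information about $\omega$, which it cannot afford.

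The minimum, however, does depend on $z$. Positivity constraints compute $b_++(-b)_+=|b|\approx\Lambda\mathbf 1+g$, which removes the signs. An off-diagonal block of $A$ then applies $W$ and recovers $z$. ∎

## 3 Upper bound

In Algorithm 1 we use a bounded kernel with $\mathbb E[rK(r)]=1$ and $\mathbb E[r^jK(r)]=0$ for $j=0,2,\dots,\ell$. Such kernels go back to Polyak and Tsybakov [16], and the gradient estimator is that of Bach and Perchet [4]. The next statement combines arguments from [1] and [3] and is not claimed as new. We prove it in Appendix B so that the upper and lower bounds refer to the same class.

**Proposition 3.1.** *For every closed convex set with $0\in\Theta\subseteq[-1,1]^d$ and every $f\in\mathcal F_{\alpha,\beta}$, Algorithm 1 satisfies*
$$\mathbb E[f(\hat x)-f^*]\le\frac C\alpha\Big(\frac{d^2}T\Big)^{\frac{\beta-1}\beta},\qquad\mathbb E|\hat M-f^*|\le\sigma\sqrt{\frac2T}+\frac C\alpha\Big(\frac{d^2}T\Big)^{\frac{\beta-1}\beta}.$$

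## 4 Lower bounds

Throughout this section we write
$$\psi=\min\bigg\{1,\ \frac d{\sqrt T},\ \frac1\alpha\Big(\frac{d^2}T\Big)^{\frac{\beta-1}\beta}\bigg\}.$$

**Theorem 4.1** (Estimation of the minimum). *For every $d\ge1$ there is a polytope $\Theta_d$ with $0\in\Theta_d\subseteq[-1,1]^d$ and at most $d^{C_0}+2d$ facets such that, for all $T\ge1$, $\beta\ge2$ and $0<\alpha\le\bar L/3$,*
$$R_T(\Theta_d)\ge c\Big(\frac1{\sqrt T}+\psi\Big).$$
*For the unit cube,*
$$R_T([0,1]^d)\ge c\Big(\frac1{\sqrt T}+\frac\psi{\log^2(2d)}\Big).$$

**Proof sketch.** We rescale the quadratic program (1) and cut off its linear term outside a ball of radius $h=\min\{1,(d^2/T)^{1/(2\beta)}\}$. If the linear term has size $ch^{\beta-1}$, the resulting function belongs to $\mathcal F_{\alpha,\beta}$. Any $T$ queries then form a linear strategy with energy at most $c_0d^2$, and Proposition 2.2 applies. ∎

Suppose that $T\ge d^2$ and that $\alpha$ is at least a constant multiple of $(d^2/T)^{(\beta-2)/(2\beta)}$. This includes every fixed $\alpha$. Then $\psi$ has the order of its third term, and Proposition 3.1 and Theorem 4.1 give
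$$\sup_\Theta R_T(\Theta)\ \asymp\ \frac1{\sqrt T}+\frac1\alpha\Big(\frac{d^2}T\Big)^{\frac{\beta-1}\beta}.$$
Thus the plug-in method is minimax optimal jointly in $d$, $T$ and $\alpha$. The range in which the oracle rate is attainable can be identified for all values of $\alpha$.

**Corollary 4.2.** *Let $\beta>2$ and let $d,T\to\infty$, with $\alpha$ allowed to vary. Then $\sup_\Theta R_T(\Theta)=O(T^{-1/2})$ if and only if*
$$d^{\frac{4(\beta-1)}{\beta-2}}\alpha^{-\frac{2\beta}{\beta-2}}=O(T).$$

**Proof.** The condition says that $\sqrt T\alpha^{-1}(d^2/T)^{(\beta-1)/\beta}$ is bounded. It is sufficient by Proposition 3.1. It is necessary by Theorem 4.1, since the other two terms in the minimum defining $\sqrt T\psi$ tend to infinity. ∎

For example, with a Lipschitz Hessian and fixed $\alpha$, the oracle rate requires order $d^8$ queries. Up to logarithms, this is already the case for box constraints.

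We next consider an apparently easier task. We are given a feasible point and only have to confirm that it is optimal.

**Theorem 4.3** (Verification). *For every $d\ge d_0$ there is a convex body $\Theta_d'$ with $0\in\Theta'_d\subseteq[-1,1]^d$ for which the following holds. Any test based on $T$ sequential queries of the hypotheses*
$$\mathsf H_0:\ 0\text{ is the minimizer of }f\text{ on }\Theta'_d,\qquad\mathsf H_1:\ f(0)-\min_{\Theta'_d}f\ge c\psi$$
*errs with probability greater than $1/3$ for some $f\in\mathcal F_{\alpha,\beta}$ satisfying one of them.*

For fixed $\alpha$ and small $\varepsilon$, a valid certificate of $\varepsilon$-optimality may therefore need order $d^2\varepsilon^{-\beta/(\beta-1)}$ queries even when the method starts at the exact solution. By Proposition 3.1, that budget suffices to solve the problem from scratch.

Proposition 2.2 also applies to linear bandits. There one chooses actions $x_t$ in a known compact set $\mathcal X$ and observes $\langle x_t,\theta\rangle$ plus standard Gaussian noise.

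**Theorem 4.4** (Linear bandits). *For every $d\ge d_0$ there is a convex body $\mathcal X\subset\mathbb R^d$ with the following property. Any strategy that estimates $\max_{x\in\mathcal X}\langle x,\theta\rangle$ within $\varepsilon$, with probability at least $2/3$ for every $\theta\in\mathbb R^d$, needs a budget $T\ge cd^2/\varepsilon^2$. Here $c>0$ is an absolute constant.*

Meisami [13] proved that $O(d^2/\varepsilon^2)$ samples suffice for every action set when $\varepsilon\le1$, and that the hypercube requires order $d^2/(\varepsilon^2\log d)$. That paper leaves open whether any action set is harder than the hypercube. Theorem 4.4 shows that one is, and that the general upper bound is sharp.

## 5 A reduction for $\beta=2$ and for convex functions

For low smoothness, no special constraint set is needed. Given a class $\mathcal G$, let $T_{\rm val}(\mathcal G,\varepsilon)$ be the smallest budget with which $f^*$ can be estimated within $\varepsilon$, with probability at least $5/6$ for every $f\in\mathcal G$. Define $T_{\rm opt}(\mathcal G,\varepsilon)$ in the same way for finding $\hat x$ with $f(\hat x)-f^*\le\varepsilon$.

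Let $\mathcal L$ be the class of convex $G$-Lipschitz functions on a compact convex set $\Theta$, with queries and outputs restricted to $\Theta$. For $\alpha\ge0$, let $\mathcal S(\alpha,\bar L)$ be the class of $\alpha$-strongly convex functions on $\mathbb R^d$ with $\bar L$-Lipschitz gradient and a global minimizer in the unit ball.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $\varepsilon>0$ and all values of the other parameters,*
$$T_{\rm opt}(\mathcal L,13\varepsilon)\le C\,T_{\rm val}(\mathcal L,\varepsilon),\qquad T_{\rm opt}\big(\mathcal S(\alpha,\bar L),13\varepsilon\big)\le C\,T_{\rm val}\big(\mathcal S(\alpha/2,2\bar L),\varepsilon\big).$$

**Proof sketch.** One can raise the minimum of $f$ by $3\varepsilon$ while changing $f$ only where $f<f^*+12\varepsilon$. A correct estimator must therefore make order $\sigma^2/\varepsilon^2$ queries in that set. A best-arm procedure, applied to a random subsample of its queries, finds an almost equally good point with $O(T)$ further evaluations. ∎

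The theorem does not require knowing either complexity. In particular, query lower bounds for noisy convex optimization, a subject of [17, 18], carry over to estimation of the minimum.

## 6 Discussion and related work

In fixed dimension, $f^*$ can be estimated at the rate $T^{-1/2}$ by sequential designs [3, 5, 14], whereas passive designs lead to nonparametric rates [2]. Dimension-dependent lower bounds for sequential designs were obtained in [1, 3, 11, 18, 21]. They concern the optimization error or the minimizer. The usual proofs hide a vector of signs in a family of functions whose minimizers are far apart, but whose minimum values need not differ. In the family of [21], for instance, all minimum values are equal. We take from [21] the radial cutoff that keeps the Hölder constant independent of $d$.

Lower bounds based on two priors are classical for non-smooth functionals [6, 10]. Meisami [13] transfers them to bandits on the hypercube, where no action can put a large weight on one coordinate. Our queries are unrestricted, so a different argument is needed.

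The use of exponentially many random points to make a functional hard to estimate goes back to Ibragimov, Nemirovski and Khasminskii [8, 15]. The approximation of a Gaussian by a smoothed random codebook is a form of Wyner's soft covering [20]. The new ingredient is the hidden subspace. It makes these fixed-design constructions effective against sequential strategies, while remaining visible to a well-conditioned quadratic program with positivity constraints.

Our results have several limits. The lower bounds assume Gaussian noise. We do not know whether a logarithmic loss on the cube is necessary. When $\alpha$ is much smaller than $(d^2/T)^{(\beta-2)/(2\beta)}$, the bounds of Sections 3 and 4 do not match. Finally, for $\beta>2$ our proofs rely on active constraints and make no claim about unconstrained minima. It would be interesting to characterize $R_T(\Theta)$ in terms of the tangent cones of $\Theta$.

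## References

[1] A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 25(370), 2024.

[2] A. Akhavan, D. Gogolashvili and A. B. Tsybakov. Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457, 2022.

[3] A. Akhavan, M. Pontil and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

[4] F. Bach and V. Perchet. Highly-smooth zero-th order online optimization. *COLT*, 2016.

[5] E. Belitser, S. Ghosal and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.*, 40, 2012.

[6] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

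[7] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[8] I. A. Ibragimov, A. S. Nemirovski and R. Z. Khasminskii. Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 31, 1987.

[9] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[12] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

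[13] A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

[14] A. Mokkadem and M. Pelletier. A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. *Ann. Statist.*, 35, 2007.

[15] A. Nemirovski. *Topics in Non-parametric Statistics*. Lecture Notes in Mathematics 1738, Springer, 2000.

[16] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission*, 26, 1990.

[17] N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[18] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

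[20] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

# Supplementary material

Appendix A constructs the hidden subspace and the distributions planted in it. Appendix B proves the results of the main text. In Appendix A and in the proof of Proposition 2.2, all constants are absolute.

## A Auxiliary results

We use two classical theorems.

*Kashin's theorem* [9]. There is $c_K\in(0,1)$ such that every $\mathbb R^p$ has a subspace of dimension at least $p/2$ on which $\|v\|_1\ge c_K\sqrt p\,\|v\|$.

*Talagrand's inequality* [19]. If $F$ is convex and $\lambda$-Lipschitz, and $\omega$ is a vector of independent uniform signs, then
$$\mathbb P\big(|F(\omega)-\mathrm{med}\,F|\ge t\big)\le4e^{-t^2/(16\lambda^2)}.$$

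**Lemma A.1** (Hidden subspace). *There are constants $c_1,\tau\in(0,1/4)$ such that the following holds for all large $p$ and all $1\le n\le c_1p$. There is $W\in\mathbb R^{n\times p}$ with $WW^\top=I$ and $W\mathbf 1=0$ such that, for every subspace $V\subset\mathbb R^p$ with $\dim V\le c_1p$,*
$$\mathbb P\big(WD_\omega P_{V^\perp}D_\omega W^\top\succeq2\tau I\big)\ge1-e^{-c_1p},$$
*where $\omega$ is uniform on $\{-1,1\}^p$. The same is true of $OW$ for any orthogonal matrix $O$.*

**Proof.** Let the rows of $W$ be an orthonormal basis of an $n$-dimensional subspace $U$ contained in both Kashin's subspace and $\mathbf 1^\perp$.

Fix a unit vector $v\in U$. Put $\lambda=2/(c_K\sqrt p)$ and $\mathcal I=\{i:|v_i|\le\lambda\}$. The coordinates outside $\mathcal I$ contribute at most $1/\lambda=c_K\sqrt p/2$ to $\|v\|_1$. By the Cauchy–Schwarz inequality, $\sum_{i\in\mathcal I}v_i^2\ge c_K^2/4$.

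Condition on the signs outside $\mathcal I$. Then $F=\|P_{V^\perp}D_\omega v\|$ is a convex $\lambda$-Lipschitz function of the remaining signs. If $c_1\le c_K^4/32$,
$$\mathbb EF^2\ge\sum_{i\in\mathcal I}v_i^2\big(1-(P_V)_{ii}\big)\ge\frac{c_K^2}4-\lambda^2\dim V\ge\frac{c_K^2}8.$$
Integrating Talagrand's inequality gives $|\mathrm{med}\,F-(\mathbb EF^2)^{1/2}|\le8\lambda$. Hence $\mathrm{med}\,F\ge c_K/3$ for large $p$, and
$$\mathbb P(F\le c_K/4)\le4e^{-c'p},$$
where $c'>0$ depends only on $c_K$.

The unit sphere of $U$ has a $(c_K/8)$-net with at most $(24/c_K)^n$ points, and $F$ is 1-Lipschitz in $v$. Thus $F\ge c_K/8$ for all unit $v\in U$, except with probability $4(24/c_K)^ne^{-c'p}$. This is at most $e^{-c_1p}$ when $c_1$ is small and $p$ is large. Take $\tau=c_K^2/128$. The event in the statement depends on $W$ only through $U$, which gives the last assertion. ∎

From now on, $\tau$ is the constant of Lemma A.1, $\gamma_m=\mathcal N(0,I_m)$, and $R=6\sqrt{\lceil\log d\rceil}$.

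Let $m\le\lceil\log d\rceil$ and $\Delta\in(0,1]$. A *block of dimension $m$ with gap $\Delta$* consists of a closed convex cone $\mathcal D\subseteq\mathbb R^m$ with non-empty interior, a vector $z^0$ with $\|z^0\|\le\sqrt m$, and a probability measure $\nu$ on $\mathbb R^m$, such that
$$\int\|z\|^8\,\nu(dz)\le210\,m^4,\tag{2}$$
$$\Psi(x):=\int\frac{\varphi_\tau(z-x)}{\varphi_1(z)}\,\nu(dz)\ge1-d^{-2}\quad\text{whenever }\|x\|\le R,\tag{3}$$
$$\Big|\int\Phi\,d\nu-\int\Phi\,d\gamma_m\Big|\ge m\Delta,\qquad\Phi(z):=\|z\|^2+\tfrac1{15}\|\mathrm{Proj}_{\mathcal D}(z+z^0)\|^2.\tag{4}$$

**Lemma A.2** (Half-line block). *For large $d$ there is a block with $m=1$, $\mathcal D=\mathbb R_+$ and $\Delta=c(\log d)^{-3/2}$.*

**Proof.** Let $z^0=0$, $\lambda=2\sqrt{(\log d)/\tau}$ and
$$\nu(dz)=(1+\sin\lambda z)\,\varphi_1(z)\,dz.$$
This is a probability measure with density at most $2\varphi_1$, so (2) holds. We have $\Psi(x)=1+e^{-\tau\lambda^2/2}\sin\lambda x$, which gives (3).

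By symmetry, $\nu$ and $\gamma_1$ have the same second moment. With $k(z)=z^2\varphi_1(z)$, four integrations by parts give
$$\int_0^\infty k(z)\sin\lambda z\,dz=\frac{k(0)}\lambda-\frac{k''(0)}{\lambda^3}+O(\lambda^{-4})=-\frac{2\varphi_1(0)}{\lambda^3}+O(\lambda^{-4}).$$
This proves (4). ∎

**Lemma A.3** (Polyhedral block). *For large $d$ there is a block with $m=\lceil\log d\rceil$ and constant gap $\Delta$, whose cone is polyhedral with at most $d^C$ facets.*

**Proof.** Let $\nu$ be the empirical measure of $N$ independent vectors $v_1,\dots,v_N$ with law $\gamma_m$. We show that, for a suitable $N$, it has the required properties with probability tending to one as $d\to\infty$.

*Condition (3).* Put $k(x,v)=\varphi_\tau(v-x)/\varphi_1(v)$, so that $\mathbb Ek(x,v_i)=1$. Since $\|v\|^2/2\le\|x\|^2+\|v-x\|^2$ and $\tau\le1/4$,
$$k(x,v)\le\tau^{-m/2}\,e^{\|x\|^2}\,e^{-\|v-x\|^2/(4\tau)}.$$
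Also $\|\nabla_xk\|=k\|v-x\|/\tau$. Hence, for some constant $C'$, both $k$ and $\|\nabla_xk\|$ are at most $e^{C'm}$ for all $v$ and all $\|x\|\le R=6\sqrt m$.

Take $N=\lceil e^{(2C'+5)m}\rceil$. For each such $x$, Hoeffding's inequality gives
$$\mathbb P\big(\Psi(x)<1-e^{-2m}/2\big)\le\exp(-e^m/2).$$
The ball of radius $R$ has an $e^{-(C'+3)m}$-net with $e^{O(m^2)}$ points. By a union bound and the gradient bound, $\Psi\ge1-e^{-2m}\ge1-d^{-2}$ on the whole ball, with probability tending to one.

*The cone.* Write $z=(z',z'')\in\mathbb R^{m-1}\times\mathbb R$ and let $u_i=v_i'/\|v_i'\|$. For a small constant $\rho>0$, set
$$\mathcal D=\{z:\ \langle u_i,z'\rangle\le z''\text{ for all }i\le N\},\qquad z^0=\big(0,(1-\rho)\sqrt m\big).$$
A cap $\{u:\langle u_i,u\rangle\ge1-2\rho\}$ of the unit sphere in $\mathbb R^{m-1}$ has normalized measure at most $(4\rho)^{(m-2)/2}$. Fix $\rho$ so small that $N(4\rho)^{(m-2)/2}\to0$.

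Let $z\sim\gamma_m$. Then $\|z'\|/\sqrt m\to1$ and $z''/\sqrt m\to0$ in probability. Hence, uniformly over the choice of the $u_i$, with probability tending to one,
$$\max_i\langle u_i,z'\rangle\le(1-2\rho)\|z'\|\le z''+(1-\rho)\sqrt m.$$
On this event $z+z^0\in\mathcal D$. Since the distance to $\mathcal D$ never exceeds $\|z+z^0\|$, the Cauchy–Schwarz inequality yields
$$\int\mathrm{dist}^2(z+z^0,\mathcal D)\,d\gamma_m=o(m).$$

*Conditions (2) and (4).* The functions
$$\|z\|^8/m^4,\qquad\|z\|^2/m,\qquad\|z+z^0\|^2/m,\qquad\mathbb 1\{\|z'\|-z''\ge(1-\rho/4)\sqrt m\}$$
have bounded variances under $\gamma_m$. Their integrals under $\nu$ and $\gamma_m$ therefore differ by $o(1)$ in probability. This gives (2), since $\int\|z\|^8d\gamma_m\le105m^4$.

It also shows that the indicator equals one for a fraction $1-o(1)$ of the $v_i$. For each of these, the $i$-th constraint of $\mathcal D$ gives
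$$\mathrm{dist}(v_i+z^0,\mathcal D)\ge\frac{\|v_i'\|-v_i''-(1-\rho)\sqrt m}{\sqrt2}\ge\frac{\rho\sqrt m}2.$$
For a closed convex cone, $\|\mathrm{Proj}_{\mathcal D}\,x\|^2=\|x\|^2-\mathrm{dist}^2(x,\mathcal D)$. Consequently,
$$\int\Phi\,d\gamma_m-\int\Phi\,d\nu\ge\big(\rho^2/60-o(1)\big)m.$$
This proves (4), and $N\le d^C$. ∎

## B Proofs

### Proof of Proposition 2.2

Take the block $(\mathcal D,z^0,\nu)$ of Lemma A.3 for part (a), and that of Lemma A.2 for part (b). Let
$$p=\lfloor d/3\rfloor,\qquad B=\lfloor c_1p/m\rfloor,\qquad n=Bm.$$
For large $d$ we have $n\ge cd$. Let $W$ be given by Lemma A.1, and put $\Lambda=C_1\Delta^{-1/6}$ for a large constant $C_1\ge1$.

**Step 1: the pair and the priors.** Write $x=(u,v,w,w')\in\mathbb R^p\times\mathbb R^p\times\mathbb R^n\times\mathbb R^{d-2p-n}$, and define
$$\mathcal C=\mathbb R_+^p\times\mathbb R_+^p\times\mathcal D^B\times\mathbb R_+^{d-2p-n},\qquad\langle x,Ax\rangle=\|x\|^2-\tfrac12\langle w,W(u+v)\rangle.$$
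The last term has absolute value at most $\frac{\sqrt2}4\|x\|^2\le\frac38\|x\|^2$. Thus $(\mathcal C,A)$ is a conic pair, and its cone has the form required in (a) or (b).

Let $\nu_0=\gamma_m$ and $\nu_1=\nu$. Under $\mathbb P_j$, $j=0,1$, draw independently
$$\omega\text{ uniform on }\{-1,1\}^p,\qquad z=(z_1,\dots,z_B)\sim\nu_j^{\otimes B},\qquad g'\sim\gamma_p.$$
With $\bar z=(z^0,\dots,z^0)\in\mathbb R^n$, set
$$g=W^\top z+(I-W^\top W)g',\qquad b=D_\omega(\Lambda\mathbf 1+g),\qquad\vartheta=(b,-b,\bar z/4,0).$$
Since $W\mathbf 1=0$, we have $z=WD_\omega b$. The two priors are the laws of $\theta=\vartheta/(C_2\Lambda\sqrt d)$. By Markov's inequality, we can fix $C_2\ge1$ so that $\mathbb P_j(\|\theta\|>1)\le1/20$ for $j=0,1$.

**Step 2: the value of the quadratic program.** We compute the minimum in (1) at $\vartheta$. Put $\bar w=W^\top w/4$. Minimizing over $u,v,w'\ge0$ leaves
$$Q(w)=\tfrac12\|w\|^2-\tfrac14\langle\bar z,w\rangle-\tfrac12\|(\bar w+b)_+\|^2-\tfrac12\|(\bar w-b)_+\|^2.$$
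As a partial minimum of a $\frac58$-strongly convex function, $Q$ is $\frac58$-strongly convex.

The expression is even in each $b_i$, so we may replace $b$ by $a=\Lambda\mathbf 1+g$. We have
$$\|(a+\bar w)_+\|^2=\|a+\bar w\|^2-\|(-a-\bar w)_+\|^2,\qquad\|a+\bar w\|^2=\|a\|^2+\tfrac12\langle z,w\rangle+\tfrac1{16}\|w\|^2.$$
Therefore $Q=-\frac12\|a\|^2+Q_0+e$, where
$$Q_0(w)=\tfrac{15}{32}\|w\|^2-\tfrac14\langle z+\bar z,w\rangle,\qquad e(w)=\tfrac12\|(-a-\bar w)_+\|^2-\tfrac12\|(\bar w-a)_+\|^2.$$
The minimizer and the minimum of $Q_0$ on the cone $\mathcal D^B$ are
$$w_0=\tfrac4{15}\mathrm{Proj}_{\mathcal D^B}(z+\bar z),\qquad Q_0(w_0)=-\tfrac1{30}\|\mathrm{Proj}_{\mathcal D^B}(z+\bar z)\|^2.$$

Let
$$\Gamma=\big\|(|g|+|W^\top w_0|/4-\Lambda\mathbf 1)_+\big\|^2.$$
Then $|e(w_0)|\le\Gamma/2$ and $\|\nabla e(w_0)\|\le\sqrt\Gamma/2$. For $w\in\mathcal D^B$ we have $\langle\nabla Q_0(w_0),w-w_0\rangle\ge0$. Strong convexity gives
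$$Q(w)\ge Q(w_0)-\tfrac12\sqrt\Gamma\,\|w-w_0\|+\tfrac5{16}\|w-w_0\|^2\ge Q(w_0)-\Gamma/5.$$
By orthogonality, $\|a\|^2=\|z\|^2+S$, where $S=\|\Lambda\mathbf 1+(I-W^\top W)g'\|^2$. Combining these facts with (1), we obtain
$$\Big|H(\vartheta)^2-S-\sum_{l=1}^B\Phi(z_l)\Big|\le2\Gamma.\tag{5}$$

**Step 3: separation of the values.** We first choose the rotation allowed in Lemma A.1. For fixed $y\in\mathbb R^n$ and a uniformly random orthogonal matrix $O$, each coordinate of $(OW)^\top y$ has eighth moment at most $105\|y\|^8/n^4$. The laws of $z$ and $w_0$ do not depend on $W$, and (2) implies
$$\mathbb E_j\|z\|^8+\mathbb E_j\|w_0\|^8\le Cn^4.$$
Averaging over $O$, we can thus replace $W$ by a fixed matrix $OW$ for which
$$\sum_{j=0,1}\mathbb E_j\big(\|W^\top z\|_8^8+\|W^\top w_0\|_8^8\big)\le Cd.$$

The coordinates of $(I-W^\top W)g'$ are centered Gaussian variables with variance at most one. Since $(t-\Lambda)_+^2\le t^8/\Lambda^6$ for $t\ge0$, it follows that
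$$\mathbb E_j\Gamma\le Cd/\Lambda^6=Cd\Delta/C_1^6.$$
Fix $C_1$ so large that $\mathbb P_j(2\Gamma>n\Delta/8)\le1/40$.

The variable $S$ has the same law under both priors. By (4), the two means of $S+\sum_l\Phi(z_l)$ differ by at least $n\Delta$. By (2) and independence, the variance of this sum is at most $Cd(\Lambda^2+m)$, which is $o(n^2\Delta^2)$ for either block. For large $d$, the sum is therefore within $n\Delta/8$ of its mean with probability at least $1-1/40$.

By (5), under each prior, with probability at least $0.9$ we have $\|\theta\|\le1$ and $H(\vartheta)^2$ is within $n\Delta/4$ of the corresponding mean. Label the priors $\pi_0,\pi_1$ in increasing order of these means. By homogeneity of $H$, Definition 2.1(i) holds with
$$\delta=\frac{n\Delta}{2C_2^2\Lambda^2d}\ge c\,\Delta^{4/3}.$$
The right-hand side is a constant in case (a), and is $c/\log^2d$ in case (b).

**Step 4: the strategy misses the hidden subspace.** Set $c_0=c_1/240$ and consider a linear strategy with energy $c_0d^2$. After subtracting known terms, its observations are $\langle a_t',b\rangle$ plus standard Gaussian noise, where
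$$\sum_t\|a'_t\|^2\le\frac{2c_0d}{\Lambda^2}\le\frac{c_1p}{30\Lambda^2}.\tag{6}$$
Let $Y$ be the transcript. In this step we work under $\mathbb P_0$. Then $b=\Lambda\omega+\tilde g$, where $\tilde g=D_\omega g$ is standard Gaussian and independent of $\omega$.

Fix $\tilde g$ and all signs except $\omega_i$. Flipping $\omega_i$ shifts the mean of the $t$-th observation by $2\Lambda a'_{t,i}$. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is $2\Lambda^2$ times the expectation of $\sum_t(a'_{t,i})^2$ under the first law. By convexity, the mutual information between a uniform bit and $Y$ is at most one quarter of the sum of the two divergences. Using independence of the signs and (6), we get
$$I(\omega;Y)\le\sum_{i=1}^pI(\omega_i;Y\mid\omega_{-i},\tilde g)\le\Lambda^2\,\mathbb E_0\sum_t\|a_t'\|^2\le\frac{c_1p}{30}.$$

Given $(Y,\omega)$, the vector $b$ is Gaussian with covariance
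$$\Sigma=\Big(I+\sum_ta_t'a_t'^\top\Big)^{-1}.$$
This holds for a sequential strategy because each $a_t'$ is a function of the earlier part of the transcript.

Let $V(Y)$ be the span of the eigenvectors of $\sum_ta'_ta_t'^\top$ with eigenvalue greater than one. Then $\Sigma\succeq\frac12P_{V(Y)^\perp}$, and $\dim V(Y)\le c_1p$ by (6). Consider the event
$$\Omega=\big\{WD_\omega P_{V(Y)^\perp}D_\omega W^\top\succeq2\tau I\big\}.$$
If $Y$ and $\omega$ were independent, $\Omega^c$ would have probability at most $e^{-c_1p}$ by Lemma A.1. The data processing inequality therefore gives
$$I(\omega;Y)\ge c_1p\,\mathbb P_0(\Omega^c)-\log2.$$
Hence $\mathbb P_0(\Omega^c)\le1/20$ for large $d$. On $\Omega$, the conditional law of $z=WD_\omega b$ given $(Y,\omega)$ is Gaussian with covariance at least $\tau I$.

**Step 5: the likelihood ratio.** Let $q(z)$ be the density of this conditional law under $\mathbb P_0$. The conditional density of $(Y,\omega)$ given $z$ is the same under $\mathbb P_0$ and $\mathbb P_1$, and it is positive and continuous in $z$. By Bayes' formula, the likelihood ratio of $(Y,\omega)$ under $\mathbb P_1$ and $\mathbb P_0$ is
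$$\mathsf L=\int\frac{q(z)}{\varphi_1(z)}\,\nu^{\otimes B}(dz).$$

On $\Omega$, the density $q$ is that of $Z+\sqrt\tau Z'$, where $Z$ is conditionally Gaussian given $(Y,\omega)$ and $Z'\sim\gamma_n$ is independent of $(Y,\omega,Z)$. Split $Z$ into blocks $Z_1,\dots,Z_B$. By Fubini's theorem, (3) and $B\le d$, we have on $\Omega$
$$\mathsf L=\mathbb E_0\Big[\prod_{l=1}^B\Psi(Z_l)\,\Big|\,Y,\omega\Big]\ge\Big(1-\frac1d\Big)\,\mathbb P_0\Big(\max_l\|Z_l\|\le R\,\Big|\,Y,\omega\Big).$$

If $\|Z_l\|>R$, then $\|Z_l+\sqrt\tau Z_l'\|>R/2$ or $\|Z_l'\|>R/2$. On $\Omega$, the first of these vectors has the conditional law of $z_l$, whose unconditional law is $\gamma_m$. Since $R/2\ge\sqrt m+2\sqrt{\log d}$, a vector with law $\gamma_m$ has norm above $R/2$ with probability at most $d^{-2}$. Therefore
$$\mathbb P_0\Big(\Omega\cap\{\max_l\|Z_l\|>R\}\Big)\le\frac2d.$$
The total variation distance between the two laws of $(Y,\omega)$ is thus
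$$\mathbb E_0(1-\mathsf L)_+\le\frac1{20}+\frac3d\le0.1$$
for large $d$. The same bound holds for $Y$ alone. This proves Definition 2.1(ii), and hence parts (a) and (b).

**Step 6: part (c).** Take the $(\kappa,\delta)$-hard pair of part (a) in dimension $d-1$. Since $H\le\sqrt{8/5}$ on the unit ball and $S_1$ is non-empty, we have $\kappa^2\le8/5$ and
$$H(\theta)\ge\kappa+\delta/3\quad\text{for }\theta\in S_1.\tag{7}$$
Define
$$\mathcal C'=\{(x,t):\ x\in\mathcal C,\ \langle x,Ax\rangle^{1/2}\le t\},\qquad\theta'=\tfrac12(\theta,-\kappa),$$
and let $H'$ correspond to the pair $(\mathcal C',I)$. On $S_0\cup S_1$ we have $\|\theta'\|\le1$.

If $\theta\in S_0$, then $\langle\theta',(x,t)\rangle\le\frac t2(H(\theta)-\kappa)\le0$ on $\mathcal C'$, so $H'(\theta')=0$. If $\theta\in S_1$, let $x$ attain $H(\theta)$. The point $(x,1)\in\mathcal C'$ has squared norm at most $13/5$, and (7) gives $H'(\theta')\ge\delta/10$.

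Finally, a linear strategy for $\theta'$ with energy $c_0d^2$ is a linear strategy for $\theta$ with energy $c_0d^2/4\le c_0(d-1)^2$. Thus $(\mathcal C',I)$ is $(0,\delta^2/100)$-hard. Taking $\delta_0$ small enough completes the proof. ∎

### Proof of Proposition 3.1

The second inequality follows from the first, since at least $T/2$ queries are made at $\hat x$. If $T<4d^2$, the first follows from $f(0)-f^*\le G^2/(2\alpha)$. Assume now that $T\ge4d^2$, so that $h\le1$.

Let $U$ be uniform on the unit ball. The divergence theorem gives
$$\mathbb E[\hat g_k\mid x^{(k)}=x]=\mathbb E[rK(r)\nabla f(x+hrU)].$$
Expand $\nabla f$ at $x$ to order $\ell-1$ and use the moment conditions on $K$. This shows that the bias of $\hat g_k$ has norm at most $\mathsf b=Ch^{\beta-1}$.

Next,
$$|f(x+hr\zeta)-f(x-hr\zeta)|\le2h|\langle\nabla f(x),\zeta\rangle|+\bar Lh^2,$$
and $\|\nabla f\|\le G+\bar L\sqrt d$ on $\Theta$. Since $\mathbb E\zeta\zeta^\top=I/d$, we get $\mathbb E\|\hat g_k\|^2\le\mathsf v=Cd^2/h^2$.

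Let $x^*$ be the minimizer and $e_k=\mathbb E\|x^{(k)}-x^*\|^2$. Non-expansiveness of the projection, strong convexity and the inequality $\mathsf bt\le\mathsf b^2/\alpha+\alpha t^2/4$ yield
$$\mathbb E[f(x^{(k)})-f^*]\le\frac\alpha8\big((k-1)e_k-(k+1)e_{k+1}\big)+\frac{\mathsf b^2}\alpha+\frac{2\mathsf v}{\alpha(k+1)}.$$
Multiply by $k$ and sum. The first term telescopes, so convexity gives
$$\mathbb E[f(\hat x)-f^*]\le\frac{\mathsf b^2}\alpha+\frac{4\mathsf v}{\alpha(J+1)}\le\frac{Ch^{2\beta-2}}\alpha.\qquad∎$$

### Proof of Theorems 4.1 and 4.3

Let $(\mathcal C,A)$ be $(\kappa,\delta)$-hard and put $\Theta=\mathcal C\cap[-1,1]^d$. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. For a small constant $c_*>0$, let
$$h=\min\big\{1,(d^2/T)^{\frac1{2\beta}}\big\},\qquad s=c_*h^{\beta-1},\qquad\mu=2\max\{\alpha,\bar Lh^{\beta-2}/3\},$$
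and define
$$f_\theta(x)=\frac\mu2\langle x,Ax\rangle-s\,\chi\big(\|x\|^2/h^2\big)\langle\theta,x\rangle .$$

**Membership in the class.** Let $\|\theta\|\le1$. The second term is $-c_*h^\beta F(x/h)$, where $F(x)=\chi(\|x\|^2)\langle\theta,x\rangle$. The function $F$ is supported on the unit ball, where the derivatives of $\|x\|^2$ have operator norm at most 2. By the chain and product rules, the derivatives of $F$ up to order $\ell+1$ are bounded independently of $d$.

Hence this term has Hölder constant at most $Cc_*$ and Hessian norm at most $Cc_*h^{\beta-2}$. For small $c_*$, the latter is at most $\mu/8$, so
$$\alpha I\preceq\frac\mu2I\preceq\nabla^2f_\theta\preceq\frac{3\mu}2I\preceq\bar LI.$$
For $\beta=2$ this gives the Hölder condition. For $\beta>2$ the quadratic term does not contribute to that condition, so it holds once $Cc_*\le L$. Also $\|\nabla f_\theta(0)\|\le c_*\le G$. Thus $f_\theta\in\mathcal F_{\alpha,\beta}$.

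**The minimum.** By (1), the function $\frac\mu2\langle x,Ax\rangle-s\langle\theta,x\rangle$ attains its minimum on $\mathcal C$ at a point of norm at most $8s/(5\mu)$. This is less than $h/2$ for small $c_*$. The point belongs to $\Theta$, and the cutoff equals one near it. It is therefore a local minimizer of $f_\theta$ on $\Theta$, and by convexity a global one. Consequently,
$$\min_\Theta f_\theta=-\frac{s^2}{2\mu}H(\theta)^2.$$
The minima for $\theta\in S_0$ and for $\theta\in S_1$ are separated by at least
$$\frac{s^2\delta}{2\mu}\ge c\,\delta\min\Big\{\frac{h^{2\beta-2}}\alpha,\ h^\beta\Big\}\ge c\,\delta\psi.\tag{8}$$

**Indistinguishability.** Subtract the known quadratic term from $y_t$ and divide by $\sigma$. For every $\theta$, this gives a linear measurement with
$$a_t=-\frac s\sigma\,\chi\big(\|x_t\|^2/h^2\big)x_t.$$
Its total energy is at most $Ts^2h^2/\sigma^2\le c_*^2d^2/\sigma^2$, which is at most $c_0d^2$ for small $c_*$.

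By Definition 2.1(ii), the two error probabilities of any test between the priors sum to at least $0.9$. The parameters outside $S_0$ and $S_1$ account for at most $0.2$. Hence the test errs with probability at least $0.35$ at some $\theta\in S_0\cup S_1$.

**Conclusion.** For the pair of Proposition 2.2(c) and $\theta\in S_0$, we have $\min_\Theta f_\theta=0=f_\theta(0)$. Together with (8), this proves Theorem 4.3.

An estimator gives a test by comparison with the midpoint of the gap (8). Hence $R_T(\Theta)\ge c\delta\psi$. We apply this to parts (a) and (b) of Proposition 2.2. In case (b), $\Theta=[0,1]^d$.

The two functions $\frac\alpha2\|x\|^2$ and $\frac\alpha2\|x\|^2+\sigma/\sqrt T$ give transcript laws at Kullback–Leibler divergence $1/2$. By Pinsker's inequality, $R_T(\Theta)\ge c/\sqrt T$ for every $\Theta$. This proves Theorem 4.1 for $d\ge d_0$. For $d<d_0$ we have $\psi\le d_0/\sqrt T$, so the last bound suffices, with $\Theta_d=[0,1]^d$. ∎

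### Proof of Theorem 4.4

Take the set $\mathcal X$ of the pair in Proposition 2.2(a), and use the parameters $s\theta$ with $s=7\varepsilon/\delta_0$. As in (7), the optimal values $sH(\theta)$ for $\theta\in S_0$ and $\theta\in S_1$ are separated by at least $s\delta_0/3>2\varepsilon$.

A bandit strategy with budget $T$ is a linear strategy for $\theta$ with energy $\frac85s^2T$. If this is at most $c_0d^2$, the testing argument above shows that the estimator fails with probability at least $0.35$ for some parameter. Therefore $T>\frac58c_0d^2/s^2$. ∎

### Proof of Theorem 5.1

Let $\mathcal A$ be an estimation strategy with budget $T$ for the class on the right-hand side. Let $f$ belong to the class on the left-hand side, and set
$$\phi(u)=u+\frac{(f^*+12\varepsilon-u)_+^2}{48\varepsilon},\qquad\tilde f=\phi\circ f,\qquad S=\{x:f(x)<f^*+12\varepsilon\}.$$
Then $\tilde f=f$ outside $S$, $0\le\tilde f-f\le3\varepsilon$, and $\min\tilde f=f^*+3\varepsilon$.

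On $[f^*,\infty)$, the function $\phi$ is convex and $\frac12\le\phi'\le1$. Hence $f\in\mathcal L$ implies $\tilde f\in\mathcal L$.

If $f\in\mathcal S(\alpha,\bar L)$, then $\tilde f-f/2$ is convex and $\tilde f$ has the same minimizers as $f$. On $S$ we have $\|\nabla f\|^2\le2\bar L(f-f^*)\le24\bar L\varepsilon$. The local Lipschitz constant of $\nabla\tilde f=\phi'(f)\nabla f$ is therefore at most $\bar L+24\bar L\varepsilon/(24\varepsilon)=2\bar L$. Thus $\tilde f\in\mathcal S(\alpha/2,2\bar L)$. In both cases, $\mathcal A$ is correct on $f$ and on $\tilde f$.

Let $N$ be the number of queries that fall in $S$, and let $n_0=\lfloor\sigma^2/(81\varepsilon^2)\rfloor$. For the analysis, halt $\mathcal A$ just before its $(n_0+1)$-th query in $S$. The laws of the halted transcript under $f$ and $\tilde f$ have Kullback–Leibler divergence at most $9\varepsilon^2n_0/(2\sigma^2)\le1/18$. Their total variation distance is thus at most $1/6$.

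The event $\{N\le n_0,\ |\hat M-f^*|\le\varepsilon\}$ is determined by the halted transcript. It has probability at most $1/6$ under $\tilde f$, and hence at most $1/3$ under $f$. It follows that
$$\mathbb P_f(N>n_0)\ge\tfrac56-\tfrac13=\tfrac12.$$
In particular, $T\ge n_0+1$.

Now run $\mathcal A$ four times. From each run, draw $k=\lceil3T/(n_0+1)\rceil$ of its query points uniformly at random. With probability at least $1-2^{-4}-e^{-3}$, one of these $4k$ points lies in $S$.

Apply median elimination [7] to these points. Given $k'$ arms with $\mathcal N(0,\sigma^2)$ noise, it returns an $\varepsilon$-best arm with probability at least $0.95$, using at most $Ck'\max\{1,\sigma^2/\varepsilon^2\}$ samples. The proof in [7] is written for bounded rewards and uses only their sub-Gaussian tails.

Since $k\le4T/(n_0+1)$ and $n_0+1\ge\max\{1,\sigma^2/(81\varepsilon^2)\}$, the total number of queries is at most $CT$. The selected point satisfies $f(\hat x)\le f^*+13\varepsilon$, except with probability at most $2^{-4}+e^{-3}+0.05<1/6$. ∎
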